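# Convex Envelopes of Rank under Two Weightings, to within an Absolute Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral $k$-support norm describes the convex hull of the matrices of rank at most $k$ in the Frobenius unit ball. Its known extensions concern domains defined by the spectrum of a single matrix. In this paper we treat domains and penalties that are convex, symmetric functions of the singular values of two matrices, $L_1XR_1$ and $L_2XR_2$, with arbitrary invertible weights. We give a closed-form surrogate that matches the convex envelope up to a dilation by $3+2\sqrt2$, independently of the dimensions, the rank and the weights. For a sum of two squared weighted Frobenius norms the factor improves to $\sqrt{3-1/k}$. In that case, for $k\ge2$, we also find the rank at which the true hull, dilated by $1+\varepsilon$, always contains the surrogate ball: it is $\Theta(k\log(1/\varepsilon)/\log\log(1/\varepsilon))$. With three weightings the same surrogate has an unbounded gap at every rank.

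## 1. Introduction

The tightest convex relaxation of a rank constraint depends on the domain over which it is taken. On the Frobenius unit ball, Eriksson, Pham, Chin and Reid [9, Theorem 4.1] and McDonald, Pontil and Stamos [14] showed that it is given by the $k$-support norm of [2], applied to the singular values. This was extended to Schatten norms in [15], to all unitarily invariant norms in [11], and to general spectral sets in [12, 13, 19]. A change of variables carries these results over to one weighting, $X\mapsto LXR$.

Many natural domains involve two weightings. An example is the discrete Sobolev ball of images,
$$\|X\|_F^2+\|\nabla X\|_F^2+\|X\nabla^T\|_F^2=\|LX\|_F^2+\|XL\|_F^2\le1,$$
where $\nabla$ is a difference matrix and $L=(\frac12I+\nabla^T\nabla)^{1/2}$. Others are the ellipsoids $\sum_{il}(a_ib_l+a_i'b_l')X_{il}^2\le1$ with positive coefficients, and intersections of two weighted operator norm balls. In general no single singular value decomposition (SVD) describes such a domain; see [1] for the Sobolev case. Low-rank approximation with general weights is NP-hard [10]. Relaxations of general rank-constrained quadratic problems are available [7], but for two weightings and general $k$ we know of no earlier bound on the gap that is independent of the dimensions and the weights.

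This paper makes three contributions. Firstly, we determine the convex envelope of the rank constraint under any two invertible weightings, for every closed convex symmetric function of the two spectra, up to a dilation by $3+2\sqrt2$ (Theorem 3.2). The rank is not increased. Secondly, for Frobenius domains and $k\ge2$ we determine, up to constants in the exponent, how fast the gap closes when the rank is increased. We also show that the surrogate fails for three weightings (Theorem 4.1). Finally, we give a deterministic algorithm that rounds a solution of the relaxation of a linear objective to rank $k$.

The closest earlier result is a decomposition of Pisier and Shlyakhtenko [17, Proposition 1.7], which in effect settles the case $k=1$. We combine it with the barrier method of [3, 6, 8], Maurey's sampling argument [16] and a variant of online row sampling [5].

## 2. The Spectral $k$-support Norm and Weighted Domains

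We first fix notation and construct the surrogate. Let $X\in\mathbb R^{m\times n}$, $p=\min(m,n)$ and $1\le k\le p$. The singular values of $X$, in decreasing order, form the vector $\sigma(X)\in\mathbb R^p$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm.

If $\operatorname{rank}X>k$, there is a unique $t>0$ with
$$\sum_i\min(1,\sigma_i/t)=k,\tag{1}$$
and we set
$$u_k(X)=\big(\max(\sigma_1,t),\dots,\max(\sigma_k,t),0,\dots,0\big)\in\mathbb R^p.\tag{2}$$
If $\operatorname{rank}X\le k$ we set $u_k(X)=\sigma(X)$. In the first case the number $\rho$ of indices with $\sigma_i\ge t$ is less than $k$, and $(k-\rho)t=\sum_{i>\rho}\sigma_i$. Hence in both cases the entries of $u_k(X)$ sum to $\|X\|_*$.

The vector (2) is that of [12, Section 3]. By Theorem 3.1 there, for every symmetric gauge function $g$, the value $g(u_k)$ is the norm of $\sigma$ whose unit ball is $\operatorname{conv}\{x:\|x\|_0\le k,\ g(x)\le1\}$. (The cases $k=1,p$ are immediate.) By von Neumann's theorem [4, Chapter IV], $X\mapsto g(u_k(X))$ is then a norm. For $g=|\cdot|$ it is the spectral $k$-support norm $\|X\|^{sp}_{*k}$, and [9, Theorem 4.1] reads
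$$\operatorname{conv}\{X:\operatorname{rank}X\le k,\ \|X\|_F\le1\}=\{X:\|X\|^{sp}_{*k}\le1\}.\tag{3}$$
We will use the inequalities
$$\|X\|_F\le\|X\|^{sp}_{*k},\qquad \|X\|_*\le\sqrt k\,\|X\|^{sp}_{*k}.\tag{4}$$

### 2.1. The Surrogate

A *weighting* is a pair of invertible matrices $L_j\in\mathbb R^{m\times m}$, $R_j\in\mathbb R^{n\times n}$. For any $X$ we write $X^{(j)}=L_jXR_j$.

Let $\varphi:\mathbb R^p\times\mathbb R^p\to(-\infty,\infty]$ be proper, convex, lower semicontinuous, and invariant under signed permutations of each argument separately. We call such a function *admissible*. Define
$$f_K(X)=\begin{cases}\varphi\big(\sigma(X^{(1)}),\sigma(X^{(2)})\big),&\operatorname{rank}X\le K,\\ \infty,&\text{otherwise.}\end{cases}$$
Its convex envelope is the Fenchel biconjugate $f_K^{**}$. The proposed surrogate is
$$h_k(X)=\varphi\big(u_k(X^{(1)}),u_k(X^{(2)})\big),\tag{5}$$
which requires two SVDs and one evaluation of $\varphi$.

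For decreasing nonnegative vectors, $a\prec_w b$ means that every partial sum of $a$ is at most the corresponding one of $b$. Then $a$ is a convex combination of signed permutations of $b$ [4, Chapter II]. An admissible function is therefore monotone for $\prec_w$ in each argument.

**Proposition 2.1** *The function $h_k$ is convex and lower semicontinuous, and $h_k\le f_k^{**}$.*

*Proof.* Taking for $g$ the sum of the $l$ largest magnitudes shows that each partial sum of $u_k(X)$ is a norm of $X$. Thus $u_k$ is continuous and positively homogeneous, and
$$u_k(\theta X+(1-\theta)Y)\prec_w\theta u_k(X)+(1-\theta)u_k(Y),\qquad 0\le\theta\le1.$$
It follows that $h_k$ is convex and lower semicontinuous. It equals $f_k$ on matrices of rank at most $k$, so $h_k\le f_k$ and hence $h_k\le f_k^{**}$. ∎

### 2.2. A Common Decomposition

The SVDs of $X^{(1)}$ and $X^{(2)}$ need not correspond to each other. There is, however, one rank-one decomposition of $X$ that is positive semidefinite in both pairs of singular bases. The argument is that of [17, Proposition 1.7].

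**Proposition 2.2** *Let $X$ have rank $r\ge1$, and let $X^{(j)}=U_j\Sigma_jV_j^T$, $j=1,2$, be compact SVDs. There are rank-one matrices $A_1,\dots,A_r$ and nonzero vectors $x_{ji}\in\mathbb R^r$ such that*
$$X=\sum_iA_i,\qquad A_i^{(j)}=U_jx_{ji}x_{ji}^TV_j^T,\qquad\sum_ix_{ji}x_{ji}^T=\Sigma_j.$$

*Proof.* Put $P_j=L_j^{-1}U_j\Sigma_j^{1/2}$ and $Q_j=\Sigma_j^{1/2}V_j^TR_j^{-1}$. Then $X=P_1Q_1=P_2Q_2$ are full-rank factorizations, so $P_2=P_1G$ and $Q_2=G^{-1}Q_1$ for an invertible $G$. Take an SVD $G=O_1\Lambda O_2^T$. Then
$$P_2O_2=P_1O_1\Lambda,\qquad O_2^TQ_2=\Lambda^{-1}O_1^TQ_1.$$
Hence $A_i=P_jO_je_ie_i^TO_j^TQ_j$ does not depend on $j$. The claims hold with $x_{ji}=\Sigma_j^{1/2}O_je_i$. ∎

## 3. Convex Envelopes of Rank under Two Weightings

To bound the envelope from above we write $X$ as an average of matrices $\sum_iz_iA_i$ with few nonzero coefficients. The next proposition supplies these coefficients. Its proof is the upper-barrier argument of Batson, Spielman and Srivastava [3], with a trace in place of the dimension as in [6], and with summands of arbitrary rank as in [8].

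**Proposition 3.1** *Let $B_1,\dots,B_r$ be nonzero positive semidefinite matrices whose sum $B$ satisfies $B\preceq I$ and $\operatorname{tr}B=\kappa$. Let $K\ge1$ be an integer and $\theta=\sqrt{\kappa/K}$. Then the all-ones vector $\mathbf 1$ lies in the convex hull of*
$$\mathcal Z=\Big\{z\in\mathbb R^r_+:\ \|z\|_0\le K,\ \sum_iz_iB_i\preceq(1+\theta)^2I\Big\}.$$

*Proof.* The set $\mathcal Z$ is compact. By separation it suffices to find, for each $y\in\mathbb R^r$, some $z\in\mathcal Z$ with $y^Tz\ge y^T\mathbf 1$. If $y^T\mathbf 1\le0$ take $z=0$, so assume $y^T\mathbf 1>0$.

We maintain a matrix $A$ and a number $b$ with
$$A\prec bI,\qquad\Phi(b,A):=\operatorname{tr}\big(B(bI-A)^{-1}\big)\le\theta.\tag{6}$$
This holds for $A=0$ and $b=\theta K$. Given (6), put $R=(bI-A)^{-1}$ and $S=((b+1)I-A)^{-1}$. Since $R-S=RS\succeq S^2$, we have $\Delta:=\operatorname{tr}(B(R-S))\ge\operatorname{tr}(BS^2)>0$. Define
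$$g_i=\operatorname{tr}(SB_i)+\frac{\operatorname{tr}(BSB_iS)}{\Delta}.\tag{7}$$
Both terms are positive, the second because $\operatorname{tr}(BSB_iS)\ge\operatorname{tr}(B_iSB_iS)>0$.

From $B\preceq I$ we get $\operatorname{tr}(BSBS)\le\operatorname{tr}(BS^2)\le\Delta$. Also $\operatorname{tr}(SB)\le\theta$. Thus $\sum_ig_i\le1+\theta$, and an index $i$ maximizing $y_i/g_i$ satisfies
$$y_i/g_i\ge y^T\mathbf 1/(1+\theta).\tag{8}$$

Replace $(b,A)$ by $(b+1,A+B_i/g_i)$. To verify (6), let $N=S^{1/2}B_iS^{1/2}/g_i$. Then $N\succeq0$ and $\operatorname{tr}N<1$, so
$$(b+1)I-A-B_i/g_i=S^{-1/2}(I-N)S^{-1/2}\succ0.$$
Moreover $(I-N)^{-1}\preceq I+N/(1-\operatorname{tr}N)$, which gives
$$\Phi(b+1,A+B_i/g_i)\le\operatorname{tr}(BS)+\frac{\operatorname{tr}(BSB_iS)}{g_i-\operatorname{tr}(SB_i)}=\operatorname{tr}(BS)+\Delta=\Phi(b,A).$$

After $K$ steps we have $A=\sum_iz_i'B_i\preceq K(1+\theta)I$, with $z'\ge0$ and $\|z'\|_0\le K$. By (8), $y^Tz'\ge Ky^T\mathbf 1/(1+\theta)$. The vector $z=(1+\theta)z'/K$ is as required. ∎

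We can now state the main result.

**Theorem 3.2** *For any two invertible weightings, any admissible $\varphi$, any $1\le k\le p$ and all $X$,*
$$h_k(X)\le f_k^{**}(X)\le h_k\big((3+2\sqrt2)X\big).\tag{9}$$
*In addition, for every integer $K\ge k$,*
$$f_K^{**}(X)\le h_k(cX),\qquad c=\Big(1+\sqrt{(2k+2)/K}\Big)^2.\tag{10}$$

*Proof.* The lower bound is Proposition 2.1. If $\operatorname{rank}X\le k$, then $f_K^{**}(X)\le f_K(X)=h_k(X)\le h_k(cX)$ for all $K\ge k$ and $c\ge1$. So let $r=\operatorname{rank}X>k$.

Apply Proposition 2.2. Let $t_j$ be the threshold (1) of $X^{(j)}$, and put
$$M_j=\operatorname{diag}\big(\max(\sigma_i(X^{(j)}),t_j)\big)_{i\le r},\qquad B_i=\bigoplus_{j=1,2}M_j^{-1/2}x_{ji}x_{ji}^TM_j^{-1/2}.\tag{11}$$
The sum of the $B_i$ is diagonal, with entries $\min(1,\sigma_i(X^{(j)})/t_j)$. It is at most $I$, and by (1) its trace is $2k$.

Use Proposition 3.1 with $K=k$, and let $c=(1+\sqrt2)^2=3+2\sqrt2$. It shows that $X$ is a convex combination of matrices $Z=\sum_iz_iA_i$ of rank at most $k$, with
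$$Z^{(j)}=U_j\Big(\sum_iz_ix_{ji}x_{ji}^T\Big)V_j^T,\qquad0\preceq\sum_iz_ix_{ji}x_{ji}^T\preceq cM_j.$$
By monotonicity of eigenvalues,
$$\sigma_i(Z^{(j)})\le c\,u_k(X^{(j)})_i\qquad(i\le k,\ j=1,2).\tag{12}$$
The remaining singular values vanish, so $f_k(Z)\le h_k(cX)$. Since $f_k^{**}$ is convex and at most $f_k$, (9) follows.

For (10), append to each $B_i$ the two $1\times1$ blocks $|x_{ji}|^2/\|X^{(j)}\|_*$. The sum is still at most $I$, and its trace is now $2k+2$. Proposition 3.1 expresses $X$ as a convex combination of matrices $Z$ of rank at most $K$. With $c$ as in (10), these satisfy (12) and also
$$\|Z^{(j)}\|_*=\sum_iz_i|x_{ji}|^2\le c\|X^{(j)}\|_*=c\sum_iu_k(X^{(j)})_i.$$
Together these give $\sigma(Z^{(j)})\prec_wc\,u_k(X^{(j)})$, and we conclude as before. ∎

To read the theorem as a statement about domains, let $\varphi$ be the indicator function of a nonempty compact convex set $\mathcal S$ with the required invariance. Put
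$$\mathcal D=\{X:(\sigma(X^{(1)}),\sigma(X^{(2)}))\in\mathcal S\},\qquad\mathcal B_k=\{X:(u_k(X^{(1)}),u_k(X^{(2)}))\in\mathcal S\},$$
and $\mathcal C_K=\operatorname{conv}\{X\in\mathcal D:\operatorname{rank}X\le K\}$. Then (9) becomes
$$\mathcal C_k\subseteq\mathcal B_k\subseteq(3+2\sqrt2)\,\mathcal C_k.\tag{13}$$

### 3.1. Bounds on the Constant

For no $k$ can the constant in (13) be replaced by a number below 2. Take $m=n=2k$, $d\ge1$ and, in $k\times k$ blocks,
$$L_1=\operatorname{diag}(I,d^{-2}I),\quad R_1=\operatorname{diag}(I,dI),\quad L_2=\operatorname{diag}(d^{-2}I,I),\quad R_2=\operatorname{diag}(dI,I).\tag{14}$$
Let $\mathcal D=\{Z:\|Z^{(1)}\|\le1,\ \|Z^{(2)}\|\le1\}$. For $Z\in\mathcal D$ the diagonal blocks have norm at most 1 and the other blocks have norm at most $1/d$. Hence the trace is at most $k(1+1/d)$ on $\mathcal C_k$.

For $X=I_{2k}$, the $k$ nonzero entries of each $u_k(X^{(j)})$ equal $1+1/d$. Thus $\mathcal B_k$ contains a matrix of trace $2k/(1+1/d)$. Letting $d\to\infty$ proves the claim.

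## 4. Weighted Frobenius Domains

We now return to the setting of (3), where much more can be said. For $s$ weightings let
$$q(X)=\sum_{j=1}^s\|X^{(j)}\|_F^2,\qquad N_k(X)^2=\sum_{j=1}^s\big(\|X^{(j)}\|^{sp}_{*k}\big)^2.$$
Let $\gamma_K$ be the norm with unit ball $\mathcal C_K=\operatorname{conv}\{Z:\operatorname{rank}Z\le K,\ q(Z)\le1\}$. The norm $N_k$ equals $\sqrt q$ on matrices of rank at most $k$, so $N_k\le\gamma_k$. For $K\ge k$ define
$$\Gamma_s(k,K)=\sup\frac{\gamma_K(X)}{N_k(X)},$$
where the supremum is over all $m,n\ge k$, all choices of $s$ invertible weightings and all $X\ne0$. This is the least dilation of $\mathcal C_K$ that always contains the unit ball of $N_k$. Equation (3) is the statement $\Gamma_1(k,k)=1$.

**Theorem 4.1** *Let $K\ge k\ge1$ be integers and $\lambda=K/k$.*

*(a) $\Gamma_2(k,K)^2\le1+(2k-1)/K$, and $\sqrt2\le\Gamma_2(k,k)\le\sqrt{3-1/k}$.*

*(b) If $\lambda\ge128$, then $\Gamma_2(k,K)^2\le1+(\lambda/64)^{-\lambda/32}$.*

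*(c) If $k\ge2$, then $\Gamma_2(k,K)^2\ge1+(15\lambda)^{-10\lambda}$.*

*(d) If $s\ge3$, then $\Gamma_s(k,K)=\infty$.*

By (b) and (c), for $k\ge2$ and small $\varepsilon$, the least $K$ with $\Gamma_2(k,K)\le1+\varepsilon$ is
$$\Theta\Big(k\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big),$$
with absolute constants. Table 1 collects the results. The four parts are proved in turn below.

| Domain | Worst-case factor at rank $k$ | Worst-case factor at rank $\lambda k$, $\lambda\to\infty$ |
|---|---|---|
| One weighting [9, 11, 12, 14] | $1$ | $1$ |
| Two weightings, general $\mathcal S$ | between $2$ and $3+2\sqrt2$ | $1+O(\lambda^{-1/2})$ |
| Two weightings, Frobenius | between $\sqrt2$ and $\sqrt{3-1/k}$ | $1+\lambda^{-\Theta(\lambda)}$ for $k\ge2$ |
| Three weightings, Frobenius | $\infty$ | $\infty$ |

Table 1. Dilation of the convex hull needed to contain the rank-$k$ surrogate set.

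### 4.1. Sampling the Remainder

The first step is Maurey's argument [16], applied to the common decomposition.

**Proposition 4.2** *Let $s\le2$, let $\operatorname{rank}(X-W)\le K_0$, and let $K_1\ge1$ be an integer. Then*
$$\gamma_{K_0+K_1}(X)^2\le q(X)+\frac1{K_1}\Big[\Big(\sum_j\|W^{(j)}\|_*\Big)^2-q(W)\Big].$$

*Proof.* The case $W=0$ is clear. Otherwise write $W=\sum_iA_i$ by Proposition 2.2, or by the SVD of $W^{(1)}$ if $s=1$. Then
$$a:=\sum_i\sqrt{q(A_i)}\le\sum_{i,j}|x_{ji}|^2=\sum_j\|W^{(j)}\|_*.$$
Let $Y$ equal $aA_i/\sqrt{q(A_i)}$ with probability $\sqrt{q(A_i)}/a$, so that $\mathbb EY=W$ and $q(Y)=a^2$. Let $Z$ be $X-W$ plus the mean of $K_1$ independent copies of $Y$. Then $\operatorname{rank}Z\le K_0+K_1$ and $\mathbb EZ=X$. By convexity,
$$\gamma_{K_0+K_1}(X)^2\le\mathbb E\,q(Z)=q(X)+(a^2-q(W))/K_1.\qquad∎$$

*Proof of Theorem 4.1(a).* By (4),
$$q(X)\le N_k(X)^2,\qquad\big(\|X^{(1)}\|_*+\|X^{(2)}\|_*\big)^2\le2kN_k(X)^2.\tag{15}$$
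Proposition 4.2 with $W=X$, $K_0=0$ and $K_1=K$ gives the upper bounds.

For the weights (14) we have $q(Z)\ge\|Z\|_F^2$. The trace is thus at most $\sqrt k$ on $\mathcal C_k$, so $\gamma_k(I_{2k})\ge2\sqrt k$. On the other hand $N_k(I_{2k})=\sqrt{2k}\,(1+1/d)$. Let $d\to\infty$. ∎

### 4.2. The Upper Bound

Part (b) rests on two facts. The first is that the excess of the $k$-support norm over the Frobenius norm pays for sampling the tail of the spectrum:
$$\Big(\sum_{i>2k}\sigma_i(X)\Big)^2\le2k\Big[\big(\|X\|^{sp}_{*k}\big)^2-\|X\|_F^2\Big].\tag{16}$$
This is trivial if $\operatorname{rank}X\le k$. Otherwise, with $t$ and $\rho$ as in Section 2, the bracket equals $\sum_{i>\rho}\sigma_i(t-\sigma_i)$, a sum of nonnegative terms. By (1), $\sigma_i\le t/2$ for $i>2k$, and $\tau=\sum_{i>2k}\sigma_i\le kt$. The bracket is therefore at least $t\tau/2\ge\tau^2/(2k)$.

The second fact is that a low-rank correction of the identity can almost annihilate a subspace while staying bounded in both weightings. The construction adapts online leverage score sampling [5], here run at a reduced rate. The use of triangular matrices to handle two weights is familiar from interpolation theory; see [18].

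**Proposition 4.3** *Let $L_1,L_2$ be invertible, let $E\subseteq\mathbb R^m$ be a subspace of dimension $\nu$, and let $\alpha,\delta>0$. There is a random matrix $\Pi$, taking finitely many values, such that*
$$\mathbb E\operatorname{rank}(I-\Pi)\le\nu\,\frac{\log(1+1/\delta)}{\log(1+\alpha)},\tag{17}$$
$$\mathbb E|L_j\Pi x|^2\le(1+\alpha)|L_jx|^2\qquad(x\in\mathbb R^m,\ j=1,2),\tag{18}$$
$$\mathbb E|L_1\Pi x|^2\le(1+\alpha)\delta\,|L_1x|^2\qquad(x\in E).\tag{19}$$

*Proof.* If $\nu=0$ take $\Pi=I$. Otherwise diagonalize the two quadratic forms simultaneously, so that $|L_1x|=|x|$ and $|L_2x|=|Dx|$, with $D=\operatorname{diag}(d_i)$ and $d_1\ge\dots\ge d_m>0$. Let $V\in\mathbb R^{m\times\nu}$ have orthonormal columns spanning $E$, and denote its rows by $v_i^T$.

*Construction.* Set $J_0=\delta I$. For $i=1,\dots,m$ let
$$\ell_i=v_i^TJ_{i-1}^{-1}v_i,\qquad p_i=\min(1,\ell_i/\alpha).$$
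Select $i$ with conditional probability $p_i$. Put $w_i=1/p_i$ if $i$ is selected and $w_i=0$ otherwise, and let $J_i=J_{i-1}+w_iv_iv_i^T$. Note that $\mathbb Ew_i=1$ whenever $v_i\ne0$.

For $x\in\mathbb R^m$, let $\beta_i$ be the minimizer and $\mu_i$ the minimum of
$$\delta|\beta|^2+\sum_{l\le i}w_l(x_l-v_l^T\beta)^2,\qquad\beta\in\mathbb R^\nu.\tag{20}$$
Put $\xi_i=x_i-v_i^T\beta_{i-1}$. Define $(\Pi x)_i=0$ if $i$ is selected, and $(\Pi x)_i=\xi_i$ otherwise. The selection does not depend on $x$, so $\Pi$ is linear. It is also lower triangular.

*Rank.* The vector $(I-\Pi)x$ depends only on the selected coordinates of $x$. Hence $\operatorname{rank}(I-\Pi)$ is at most the number of selections. Each selection multiplies $\det J$ by $1+w_i\ell_i\ge1+\alpha$, so
$$\operatorname{rank}(I-\Pi)\log(1+\alpha)\le\log\det(J_m/\delta).$$
Since $\mathbb EJ_m=(1+\delta)I$, concavity of $\log\det$ gives (17).

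*The first norm.* At stage $i-1$ the function (20) equals $\mu_{i-1}+(\beta-\beta_{i-1})^TJ_{i-1}(\beta-\beta_{i-1})$. Adding the next term and minimizing gives
$$\mu_i-\mu_{i-1}=\frac{w_i\xi_i^2}{1+w_i\ell_i}\ge0.$$
If $0<p_i<1$, the conditional expectation of this increment is $\xi_i^2/(1+\alpha)$. If $p_i=1$, then $(\Pi x)_i=0$. Thus
$$\mathbb E(\Pi x)_i^2\le(1+\alpha)\,\mathbb E(\mu_i-\mu_{i-1})\qquad\text{whenever }v_i\ne0.$$
If $v_i=0$, then $w_i=0$ and $(\Pi x)_i=x_i$. Sum over $i$, use $\mu_0=0$, and bound $\mu_m$ by the value of (20) at a fixed $\beta$. This yields
$$\mathbb E|\Pi x|^2\le(1+\alpha)\big(\delta|\beta|^2+|x-V\beta|^2\big).$$
Taking $\beta=0$ gives (18) for $j=1$. Taking $x=V\beta$ gives (19).

*The second norm.* For $i\ge l$ we have $d_i/d_l=e^{-|\log d_i-\log d_l|}$. Since $\Pi$ is lower triangular, the Fourier transform of the Cauchy density gives
$$D\Pi D^{-1}=\int_{\mathbb R}D^{\mathrm i\omega}\,\Pi\,D^{-\mathrm i\omega}\,\frac{d\omega}{\pi(1+\omega^2)}.$$
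The bound $\mathbb E|\Pi x|^2\le(1+\alpha)|x|^2$ extends to complex $x$ by taking real and imaginary parts. As $D^{\mathrm i\omega}$ is unitary, Jensen's inequality gives the same bound for $D\Pi D^{-1}$. This is (18) for $j=2$. ∎

Expanding $Y^{(j)}$ in its SVD and applying (18) to each term, we obtain for every matrix $Y$
$$\mathbb E\|(\Pi Y)^{(j)}\|_*\le\sqrt{1+\alpha}\,\|Y^{(j)}\|_*.\tag{21}$$
By (19), the right side may be multiplied by $\sqrt\delta$ when $j=1$ and the columns of $Y$ lie in $E$.

*Proof of Theorem 4.1(b).* Define $\alpha>0$ and $0<\delta<1$ by
$$(1+\alpha)^2=\lambda/64,\qquad1+1/\delta=(1+\alpha)^{\lambda/16}=(\lambda/64)^{\lambda/32}.$$
Let $X\ne0$, $N=N_k(X)$ and $e=N^2-q(X)$. Choose $H_j$ so that $H_j^{(j)}$ is the SVD of $X^{(j)}$ truncated to at most $2k$ terms. Put $\tau_j=\|(X-H_j)^{(j)}\|_*$. By (16), $(\tau_1+\tau_2)^2\le4ke$.

Draw $\Pi$ from Proposition 4.3 for the column space of $H_1$. Given $\Pi$, draw $\Pi'$ for the column space of $\Pi H_2$, with the roles of $L_1$ and $L_2$ exchanged. Set $W=\Pi'\Pi X$. Since $X-W=(I-\Pi)X+(I-\Pi')\Pi X$, (17) gives
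$$\mathbb E\operatorname{rank}(X-W)\le4k\cdot\lambda/16=K/4.$$
Split $X=H_j+(X-H_j)$ and apply (21), first to $\Pi'$ and then to $\Pi$. The term $H_j$ gains a factor $\sqrt\delta$ in one of these two steps, so
$$\mathbb E\sum_j\|W^{(j)}\|_*\le(1+\alpha)\sum_j\big(\tau_j+\sqrt\delta\,\|X^{(j)}\|_*\big).$$

Divide each of these two nonnegative random variables by its bound. The sum of the quotients has mean at most 2, so in some outcome both quotients are at most 2. In that outcome $\operatorname{rank}(X-W)\le\lfloor K/2\rfloor$ and, by (15),
$$\Big(\sum_j\|W^{(j)}\|_*\Big)^2\le8(1+\alpha)^2\big(4ke+2k\delta N^2\big)=\frac K2\Big(e+\frac\delta2N^2\Big).$$
Proposition 4.2 with $K_1=\lceil K/2\rceil$ now gives
$$\gamma_K(X)^2\le q(X)+e+\frac\delta2N^2=\Big(1+\frac\delta2\Big)N^2.$$
Finally, $\delta/2\le\delta/(1+\delta)=(\lambda/64)^{-\lambda/32}$. ∎

### 4.3. The Lower Bound

The second weighting can force all competitors to be almost triangular while contributing almost nothing to $N_k(X)$. We combine this with a triangular matrix that is close to low rank but has a large diagonal.

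*Proof of Theorem 4.1(c).* Put $r=\lfloor k/2\rfloor\ge k/3$, $a=\lceil K/r\rceil+1\le5\lambda$ and $b=3a$. Let $T\in\mathbb R^{a\times a}$ be lower triangular with $T_{il}=b^{i-l+1}$ for $i\ge l$, and let $X=T\otimes I_r$. Then $X$ is lower triangular, of order $ar\ge K+r$, with all diagonal entries equal to $b$. Also
$$F:=\|X\|_F^2\le ra^2b^{2a}.$$

The matrix $T$ differs from the rank-one matrix $(b^{i-l+1})_{i,l}$ by a strictly upper triangular matrix with constant diagonals $1,b^{-1},b^{-2},\dots$. The latter has operator norm at most 2. Thus $\operatorname{rank}(X-W)\le r$ for some $W$ with $\|W\|_*\le2ar$. By (3) and Proposition 4.2, with $s=1$ and $K_0=K_1=r$,
$$\big(\|X\|^{sp}_{*k}\big)^2\le F+4a^2r.\tag{22}$$

For $0<\eta<1$ let $D=\operatorname{diag}(\eta^{2i})_{i\le ar}$, and take $L_1=R_1=I$, $L_2=\eta D$ and $R_2=D^{-1}$. Then $Z^{(2)}_{il}=\eta^{1+2(i-l)}Z_{il}$. As $\eta\to0$ we have $X^{(2)}\to0$, so $N_k(X)\to\|X\|^{sp}_{*k}$.

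Let $Z_\eta$ maximize $\langle X,Z\rangle$ subject to $\operatorname{rank}Z\le K$ and $q(Z)\le1$. Then $\|Z_\eta\|_F\le1$, and its entries above the diagonal are at most $\eta$ in magnitude. Every limit point $Z$ as $\eta\to0$ is therefore lower triangular and of rank at most $K$. At least $r$ of its diagonal entries vanish, so the Cauchy–Schwarz inequality gives $\langle X,Z\rangle\le\sqrt{F-b^2r}$.

Since $F=\langle X,X\rangle\le\gamma_K(X)\langle X,Z_\eta\rangle$, we obtain
$$\liminf_{\eta\to0}\gamma_K(X)^2\ge\frac{F^2}{F-b^2r}\ge F+9a^2r.$$
Comparing with (22),
$$\Gamma_2(k,K)^2-1\ge\frac{5a^2r}{F+4a^2r}\ge\frac5{b^{2a}+4}\ge b^{-2a}\ge(15\lambda)^{-10\lambda}.\qquad∎$$

### 4.4. Three Weightings

*Proof of Theorem 4.1(d).* Let $m=n=K+1$, $d>1$, $D=\operatorname{diag}(d^i)_{i\le n}$ and $P=\mathbf 1\mathbf 1^T/n$. Take
$$L_1=D,\qquad L_2=D^{-1},\qquad L_j=P+d(I-P)\ \ (j\ge3),\qquad R_j=L_j^{-1}.$$
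Every weighting fixes the identity, so $N_k(I)$ does not depend on $d$.

Suppose $q(Z)\le1$ and $\operatorname{rank}Z\le K$. The first two weightings give $|Z_{ii}|\le1$ and $|Z_{il}|\le1/d$ for $i\ne l$. The third gives $\|(I-P)ZP\|_F\le1/d$. Any limit point of such matrices as $d\to\infty$ is diagonal and has $\mathbf 1$ as an eigenvector, so it is a multiple of $I$. It is also singular, and hence zero.

The maximum of the trace over $\mathcal C_K$ therefore tends to 0, and $\gamma_K(I)\to\infty$. ∎

## 5. Recovering a Low-Rank Solution

The proof of (13) is constructive. Let $\mathcal D$ and $\mathcal B_k$ be as in Section 3, and let $c=3+2\sqrt2$. Algorithm 1 rounds a point of the relaxation with respect to a linear objective.

**Algorithm 1** Rounding to rank $k$ under two weightings.

**Input:** $X\in\mathcal B_k$ and $Y\in\mathbb R^{m\times n}$.

**Output:** $Z\in\mathcal D$ with $\operatorname{rank}Z\le k$ and $\langle Y,Z\rangle\ge\langle Y,X\rangle/c$.

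1. If $\langle Y,X\rangle\le0$, return $0$. If $\operatorname{rank}X\le k$, return $X$.
2. Compute $A_i$ by Proposition 2.2 and $B_i$ by (11). Set $y_i\leftarrow\langle Y,A_i\rangle$.
3. Set $A\leftarrow0$, $b\leftarrow\sqrt2\,k$ and $z'\leftarrow0$.
4. Repeat $k$ times: compute the $g_i$ by (7), choose $i$ maximizing $y_i/g_i$, and set $z_i'\leftarrow z_i'+1/g_i$, $A\leftarrow A+B_i/g_i$ and $b\leftarrow b+1$.
5. Return $Z=\frac{1}{(1+\sqrt2)k}\sum_iz_i'A_i$.

The matrix returned in step 5 is $c^{-1}\sum_iz_iA_i$, where $z$ is the vector constructed in Proposition 3.1. It lies in $\mathcal D$ by (12), and its objective value is $y^Tz/c\ge\langle Y,X\rangle/c$. In particular, if $X$ maximizes $\langle Y,\cdot\rangle$ over the convex set $\mathcal B_k$, then $Z$ attains at least $1/c$ of the optimum over the matrices of rank at most $k$ in $\mathcal D$.

In exact arithmetic the setup uses three SVDs and routine matrix operations. Each of the $k$ iterations costs $\mathcal O(r^3)$ operations, where $r=\operatorname{rank}X$.

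## 6. Conclusions

We have extended the description of rank-constrained convex envelopes from one weighting to two invertible weightings, at the cost of an absolute dilation factor. For the surrogate (5) some loss is unavoidable, and with three weightings no finite factor exists. On Frobenius domains with $k\ge2$, the worst-case loss at rank $\lambda k$ decays as $\lambda^{-\Theta(\lambda)}$ and never vanishes.

Two questions remain open. One is the best constant at equal rank, which we have determined only in the Frobenius case with $k=1$, where it is $\sqrt2$. The other is whether the rate in (10) is optimal for general domains.
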